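# The Price of Imbalance: Exact Complexity of First-Order Push–Pull Bilevel Optimization with Unequal Lower-Level Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

FAB (Ma et al., 2026) solves bilevel problems over time-varying directed graphs by applying Push–Pull to a value-function penalty. It keeps two copies of the lower-level variable, each with its own step size. Its known $\mathcal O(\epsilon^{-3})$ guarantee allows these step sizes to differ, yet in experiments a difference of 20% causes a threefold slowdown or divergence. We determine the exact price of a relative imbalance $\delta$. With the best fixed penalty and constant step sizes, the worst-case number of iterations needed to reach hypergradient norm $\epsilon$ is $\Theta(\epsilon^{-2}+\delta\epsilon^{-3})$. With the best step-size schedule it is $\Theta(\epsilon^{-2}\log(2+\delta/\epsilon))$. The upper bounds hold for the unmodified algorithm on time-varying directed graphs. The lower bounds hold already for one agent, even if the step sizes are chosen with full knowledge of the instance. Thus a fixed imbalance makes the exponent $3$ tight for constant steps, and forces a logarithmic loss under every schedule, including double-loop schedules.

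## 1 Introduction

In decentralized optimization, $n$ agents minimize an average of private objectives by exchanging messages with their neighbors. On directed networks, a standard tool is AB/Push–Pull (Xin & Khan, 2018; Pu et al., 2021), which mixes decisions with a row-stochastic matrix and gradient estimates with a column-stochastic one. It also applies when the graph changes over time (Saadatniaki et al., 2020; Nedić et al., 2025).

Ma et al. (2026) brought this technique to bilevel optimization. Their algorithm, FAB, updates an upper-level variable $x$ and two lower-level variables. The variable $y$ follows a penalized problem with parameter $\lambda$, and $z$ follows the original lower-level problem. They prove the rate $\mathcal O(K^{-2/3})$ for the squared hypergradient norm, and trace the loss relative to $\mathcal O(K^{-1})$ to the amplification of errors by $\lambda$.

### 1.1 A Motivating Experiment

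The sensitivity study of Ma et al. (2026, Table 1) contains the following runs, all with $\lambda=60$ and $\eta_x=0.1$.

| $(\eta_y,\eta_z)$ | $(0.10,0.10)$ | $(0.06,0.06)$ | $(0.14,0.14)$ | $(0.08,0.10)$ | $(0.12,0.10)$ |
|---|---|---|---|---|---|
| Iterations to 1% error | 3200 | 3280 | 4060 | 10760 | diverges |

Changing both step sizes by 40% has a mild effect, while changing one of them by 20% has a severe one. The authors recommend keeping the two approximately equal, but their theory does not distinguish these cases.

### 1.2 Contributions

The experiment suggests a question: *How accurately must the two lower-level step sizes agree, and can any tuning compensate when they do not?*

Let $\eta_y^k=r\eta_z^k$ with $r\in[1/2,2]$, and call $\delta=|r-1|$ the *imbalance*. We answer both parts up to constant factors.

(i) With constant step sizes, the complexity of FAB is $\Theta(\epsilon^{-2}+\delta\epsilon^{-3})$. The optimal order $\epsilon^{-2}$ is attained exactly when $\delta=\mathcal O(\epsilon)$.

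(ii) With arbitrary nonnegative step-size sequences, the complexity is $\Theta(\epsilon^{-2}\log(2+\delta/\epsilon))$. Updating $x$ periodically attains this bound. Long steps, line searches and inner loops of varying length cannot improve it.

(iii) The upper bounds hold on time-varying directed graphs, without projection or warm start. The penalty restricts the upper-level step size only through the product $\lambda\delta$.

### 1.3 Related Work and Challenges

**First-order bilevel optimization.** Kwon et al. (2023) obtained $\tilde{\mathcal O}(\epsilon^{-3})$ for a penalty method. Chen, Ma & Zhang (2025) obtained $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ with inner loops. Gu et al. (2026) reached $\mathcal O(\epsilon^{-2})$ with a different single-loop method based on finite differences. In the stochastic setting, Kwon et al. (2024) and Chen, Yang, Hu & Yang (2026) analyze the difference $y-z$ and keep it small by projection. We borrow from them the idea of studying this difference, and from the latter paper the strongly monotone map that governs it. These methods are all centralized. Wang et al. (2024) treat static undirected networks. For first-order methods on time-varying directed graphs, the best previous bound we know is that of FAB.

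**Lower bounds.** Deterministic oracle lower bounds have order $\epsilon^{-2}$ (Carmon et al., 2020; Ji, 2025; Chen, Ji & Zhang, 2025), so they cannot detect the losses studied here. Step-size ratios have been studied for gradient descent ascent on general minimax problems (Li et al., 2022; Ha, 2026), where the issue is how far apart the time scales must be. We know of no earlier lower bound showing that two step sizes must be close. Our proofs use the chain of Carmon et al. (2020) and the classical polynomial description of iterates on quadratics (see Arjevani & Shamir, 2016).

**Technical challenges.**

*1) The difference $y-z$ is not kept small.* Without projection, $\lambda(y-z)$ can be large, and it multiplies the errors in the other variables. We control this feedback by an induction on the lengths of the upper-level steps.

*2) An arbitrary schedule need not be stable.* Its iterates may grow enormously and then cancel. We associate with each schedule one scalar sequence in which cancellation cannot occur. Success on a family of quadratics bounds this sequence from above, while success on a nonconvex chain bounds it from below.

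**Notation.** A bold letter $\mathbf u$ stacks the local vectors $u_1,\dots,u_n$ as rows. We write $\bar u=\frac1n\sum_i u_i$, $\|\mathbf u\|=\max_i\|u_i\|$ and $\operatorname{diam}\mathbf u=\max_{i,j}\|u_i-u_j\|$.

## 2 Methodology

With $F=\frac1n\sum_i f_i$ and $G=\frac1n\sum_i g_i$, the problem is
$$\min_x\ \mathcal F^*(x):=F(x,y^*(x)),\qquad y^*(x):=\arg\min_y G(x,y).$$
A point $x$ is *$\epsilon$-stationary* if $\|\nabla\mathcal F^*(x)\|\le\epsilon$.

### 2.1 The Method and Its Difference Variable

FAB takes a fixed penalty $\lambda>0$ and three step-size sequences. Agent $i$ evaluates
$$
\begin{aligned}
d_{x,i}&=\nabla_xf_i(x_i,y_i)+\lambda[\nabla_xg_i(x_i,y_i)-\nabla_xg_i(x_i,z_i)],\\
d_{y,i}&=\nabla_yf_i(x_i,y_i)+\lambda\nabla_yg_i(x_i,y_i),\qquad d_{z,i}=\lambda\nabla_yg_i(x_i,z_i).
\end{aligned}
$$
For $u\in\{x,y,z\}$, the updates are
$$\mathbf u^{k+1}=A^k\mathbf u^k-\eta_u^k\mathbf t_u^k,\qquad \mathbf t_u^{k+1}=B^k\mathbf t_u^k+\mathbf d_u^{k+1}-\mathbf d_u^k,\qquad \mathbf t_u^0=\mathbf d_u^0. \tag{1}$$
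Throughout, all agents start from $x_i^0=0$ and $y_i^0=z_i^0=0$, and $\eta_y^k=r\eta_z^k$.

Put $\gamma_k=\lambda\eta_z^k$ and $\mathbf v^k=\lambda(\mathbf y^k-\mathbf z^k)$. Both copies use the same mixing matrices, so
$$\mathbf v^{k+1}=A^k\mathbf v^k-r\gamma_k(\mathbf t_y^k-\mathbf t_z^k)-(r-1)\gamma_k\mathbf t_z^k. \tag{2}$$
The first two terms form a Push–Pull iteration for a problem whose conditioning is bounded independently of $\lambda$. The last term feeds the lower-level residual into it with a gain of order $\lambda\delta$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Network).** Every graph $\mathcal G^k$ is strongly connected. The matrix $A^k$ is row-stochastic and $B^k$ is column-stochastic. Their $(i,j)$ entries are positive exactly when $i=j$ or $j\to i$ is an edge of $\mathcal G^k$. Positive entries are at least $a$ and $b$, respectively.

**Assumption 3.2 (The class $\mathcal P_L$).** The functions $f_i,g_i$ are $C^2$, and for some $L\ge1$:

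1. $g_i$ is $1$-strongly convex in $y$, and $\|\nabla_yf_i\|\le L$;
2. $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz;
3. $\|\nabla f_i(0,0)\|$, $\|\nabla_yg_i(0,0)\|$ and $\mathcal F^*(0)-\inf\mathcal F^*$ are at most $L$.

The dimensions are unrestricted. Any strong convexity modulus can be normalized to $1$ by rescaling $g_i$ and $\lambda$. We write $\mathcal P_L^+$ for the subclass in which $\nabla^2f_i$ is also $L$-Lipschitz, as Ma et al. require. Following Chen, Ma & Zhang (2025), we assume a lower bound on $\mathcal F^*$ rather than on each $f_i$.

### 3.2 Convergence Rate of FAB

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there are $\gamma,c,C>0$ and $q\in(0,1)$, depending only on $(L,n,a,b)$, with the following property. Let $\lambda\ge2L$, let $T\ge1$ be an integer, and set*
$$\eta_z^k=\frac\gamma\lambda,\qquad \eta_x^k=\begin{cases}\eta&\text{if }T\text{ divides }k+1,\\0&\text{otherwise,}\end{cases}\qquad 0<\eta\le\frac{c}{1+\lambda\delta q^T}.$$
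*Then, for every $M\ge1$,*
$$\frac1M\sum_{m=1}^M\|\nabla\mathcal F^*(\bar x^{mT-1})\|^2\le\frac{C}{\eta M}+\frac C{\lambda^2},\qquad \sum_{k\ge0}\max_i\|x_i^k-\bar x^k\|^2\le C .$$

The case $T=1$ is FAB with constant step sizes.

**Impact of the penalty parameter.** When $\delta=0$, neither the admissible $\eta$ nor the consensus bound depends on $\lambda$. Every $\lambda\ge\max\{2L,\sqrt K\}$ then gives the rate $\mathcal O(K^{-1})$.

**Impact of the network size.** As in Ma et al. (2026), the constants can be exponential in $n$. We do not optimize their dependence on $n$ or $L$.

### 3.3 Matching Lower Bounds

There are absolute constants $L_0,\epsilon_0,c_0>0$ for which the following results hold. Let $L\ge L_0$ and $\epsilon\le\epsilon_0$. Take any network satisfying Assumption 3.1 with $B^k\mathbf 1=\mathbf 1$ for all $k$, for example a single agent.

**Theorem 3.4 (Arbitrary schedules).** *For every $\lambda>0$ there is an instance in $\mathcal P_L$ such that, for all nonnegative step-size sequences with $\eta_y^k=r\eta_z^k$, the point $\bar x^K$ can be $\epsilon$-stationary only if*
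$$K\ge c_0\,\epsilon^{-2}\log(2+\delta/\epsilon).$$

**Theorem 3.5 (Constant step sizes).** *Suppose $\delta\ge48\epsilon$. For every $\lambda>0$ there is an instance in $\mathcal P_L^+$ such that, for all positive constant step sizes with $\eta_y=r\eta_z$, the point $\bar x^K$ can be $\epsilon$-stationary only if*
$$K\ge c_0\,\delta\epsilon^{-3}.$$

The instance is chosen before the step sizes, so Theorem 3.4 covers adaptive rules. It also covers double-loop methods, which are the schedules with $\eta_x^k=0$ during inner steps and $\eta_z^k=0$ during outer steps.

**Corollary 3.6.** *On these networks, minimize over $\lambda$ and the step sizes the worst-case time, over $\mathcal P_L$, until $\bar x^k$ is first $\epsilon$-stationary. Uniformly in $r\in[1/2,2]$, the result is*
$$\Theta(\epsilon^{-2}+\delta\epsilon^{-3})\ \text{ for constant step sizes},\qquad \Theta\big(\epsilon^{-2}\log(2+\delta/\epsilon)\big)\ \text{ for arbitrary schedules}.$$
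*The upper bounds hold on every network satisfying Assumption 3.1.*

*Proof.* In Theorem 3.3 take $\lambda=\max\{2L,\sqrt{2C}/\epsilon\}$ and $M=\lceil2C/(\eta\epsilon^2)\rceil$. For constant steps use $T=1$ and $\eta=c/(1+\lambda\delta)$. For schedules use $T=\lceil\log(2+\lambda\delta)/\log(1/q)\rceil$ and $\eta=c/2$. The lower bounds are Theorems 3.4 and 3.5. When $\delta<48\epsilon$, Theorem 3.4 gives both. ∎

Equivalently, the best constant-step rate for the squared hypergradient is $\Theta(K^{-1}+(\delta/K)^{2/3})$.

**Impact of the sign of the imbalance.** Equation (12) below shows that, along a nearly flat direction with unit coupling between the levels, the slow mode has effective step size
$$\Big(\frac1{\eta_x}+\frac1{\eta_y}-\frac1{\eta_z}\Big)^{-1}.$$
If $\eta_y<\eta_z$, this quantity saturates as $\eta_x$ grows. If $\eta_y>\eta_z$, it becomes negative. This agrees qualitatively with the table of Ma et al.: all four runs with $\eta_y>\eta_z$ end with relative error above $10^3$, while the four runs with $\eta_y<\eta_z$ only slow down.

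## 4 Conclusion

The complexity of FAB is governed by the imbalance of its lower-level step sizes relative to the target accuracy. Constant step sizes pay for $\delta/\epsilon$ linearly, and the best schedules pay logarithmically. Our lower bounds concern a fixed penalty and a fixed ratio $r$. Varying penalties, momentum, and sharp dependence on the network remain open.

## Appendix A Proof of Theorem 3.3

In this appendix, $C$ denotes a constant that depends only on $(L,n,a,b)$ and may change between occurrences.

### A.1 Preliminaries

**Mixing matrices.** Strong connectivity and positive diagonals imply that a product of $n$ consecutive matrices $A^k$ has all entries at least $a^n$. Such a product contracts $\operatorname{diam}$ by the factor $1-a^n$. Likewise, a product of $n$ consecutive $B^k$ contracts $\sum_i\|t_i\|$ by $1-b^n$ on stacks with zero sum.

It follows that $A^m\cdots A^k\to\mathbf 1\alpha_k^\top$ as $m\to\infty$, for stochastic vectors satisfying $\alpha_{k+1}^\top A^k=\alpha_k^\top$. Set $\hat u^k=\alpha_k^\top\mathbf u^k$. Let $\beta_0=\mathbf 1/n$ and $\beta_{k+1}=B^k\beta_k$. All entries of $\beta_k$ are at least $b^n/n$, so
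$$\omega_k:=n\alpha_{k+1}^\top\beta_k\in[b^n,n].$$

Write $\beta_k w$ for the stack with rows $[\beta_k]_iw$. Fix $\rho\in(0,1)$ with $\rho^n\ge1-\min\{a,b\}^n$, and define the seminorms
$$
\begin{aligned}
D_k(\mathbf u)&=\sup_{m\ge0}\rho^{-m}\operatorname{diam}(A^{k+m-1}\cdots A^k\mathbf u),\\
S_k(\mathbf t)&=\sup_{m\ge0}\rho^{-m}\|B^{k+m-1}\cdots B^k(\mathbf t-n\beta_k\bar t)\|.
\end{aligned}
$$
They satisfy
$$
\begin{aligned}
\operatorname{diam}\mathbf u&\le D_k(\mathbf u)\le C\|\mathbf u\|,& D_{k+1}(A^k\mathbf u)&\le\rho D_k(\mathbf u),\\
\|\mathbf t-n\beta_k\bar t\|&\le S_k(\mathbf t)\le C\|\mathbf t\|,& S_{k+1}(B^k\mathbf t)&\le\rho S_k(\mathbf t).
\end{aligned}\tag{3}
$$

**The penalty function.** Let
$$\mathcal L_\lambda^*(x)=\min_y\{F(x,y)+\lambda G(x,y)\}-\lambda G(x,y^*(x)),$$
with minimizer $y_\lambda^*(x)$. We use Lemma 4.1 of Chen, Ma & Zhang (2025): for $\lambda\ge2L$, the gradient $\nabla\mathcal L_\lambda^*$ is $C$-Lipschitz, and
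$$|\mathcal L_\lambda^*-\mathcal F^*|+\|\nabla\mathcal L_\lambda^*-\nabla\mathcal F^*\|\le C/\lambda. \tag{4}$$

Define $Q_i=(Q_i^x,Q_i^y)$ by
$$Q_i(x,z,v)=\nabla f_i(x,z+v/\lambda)+\int_0^1\nabla^2g_i(x,z+sv/\lambda)\binom0v\,ds,$$
and let $\bar Q$ be the average over $i$. Then $d_{x,i}=Q_i^x(x_i,z_i,v_i)$ and $d_{y,i}-d_{z,i}=Q_i^y(x_i,z_i,v_i)$. The integral equals $\lambda[\nabla g_i(x,z+v/\lambda)-\nabla g_i(x,z)]$. Changing first $v$ and then $(x,z)$ therefore gives
$$\|Q_i(x,z,v)-Q_i(x',z',v')\|\le2L\|v-v'\|+L(1+\|v'\|)(\|x-x'\|+\|z-z'\|). \tag{5}$$

The Jacobian of $\bar Q^y$ in $v$ is symmetric, with spectrum in $[1/2,2L]$. The zero of $\bar Q^y(x,y^*(x),\cdot)$ is $v^*(x)=\lambda(y_\lambda^*(x)-y^*(x))$. Since $\|\bar Q^y(x,z,0)\|\le L$, we have $\|v^*\|\le2L$. The map $y^*$ is $L$-Lipschitz, so strong monotonicity and (5) show that $v^*$ is $C$-Lipschitz. Finally, the envelope theorem gives
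$$\nabla\mathcal L_\lambda^*(x)=\bar Q^x(x,y^*(x),v^*(x)).$$

### A.2 Proof Sketch

We first show that Push–Pull follows a moving strongly convex target. Applying this to $\mathbf z$ and then to $\mathbf v$ shows that a step of length $s$ in $x$ causes a gradient error of order $(1+\lambda\delta)s$, which decays geometrically. The condition on $\eta$ makes this error small by the time of the next step.

### A.3 Contraction Toward a Moving Target

**Lemma A.1.** *There are $\gamma,\theta_1,\theta_2>0$ and $q_0\in(\rho,1)$, depending only on $(L,n,a,b)$, with the following property. Let $\gamma'\in[\gamma/2,2\gamma]$ and*
$$\mathbf u^{k+1}=A^k\mathbf u^k-\gamma'\mathbf t^k+\mathbf e^k,\qquad\mathbf t^{k+1}=B^k\mathbf t^k+\mathbf d^{k+1}-\mathbf d^k,\qquad\mathbf t^0=\mathbf d^0.$$
*Suppose there are points $u_*^k$, numbers $p_k$, and symmetric matrices $H_k$ with spectrum in $[1/2,2L]$ such that*
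$$
\begin{aligned}
\|\bar d^k-H_k(\hat u^k-u_*^k)\|&\le2L\,D_k(\mathbf u^k)+p_k,\\
\|\mathbf d^{k+1}-\mathbf d^k\|&\le2L\|\mathbf u^{k+1}-\mathbf u^k\|+p_k,\\
\|u_*^{k+1}-u_*^k\|+\|\mathbf e^k\|&\le p_k.
\end{aligned}
$$
*Then $E_k=\|\hat u^k-u_*^k\|+\theta_1D_k(\mathbf u^k)+\theta_2S_k(\mathbf t^k)$ satisfies*
$$E_{k+1}\le q_0E_k+Cp_k,\qquad\|\mathbf t^k\|+\|\mathbf u^{k+1}-\mathbf u^k\|\le C(E_k+p_k).$$

*Proof.* Write $R=\|\hat u^k-u_*^k\|$, $D=D_k(\mathbf u^k)$, $S=S_k(\mathbf t^k)$ and $p=p_k$. A superscript $+$ denotes the next iterate. Column-stochasticity gives $\bar t^k=\bar d^k$. Hence
$$\|\mathbf t^k\|\le n\|\bar d^k\|+S\le C(R+D+S+p),\qquad\|\mathbf u^{k+1}-\mathbf u^k\|\le D+\gamma'\|\mathbf t^k\|+p.$$
These bounds give the second claim once $\theta_1,\theta_2$ are fixed.

The point $\hat u^{k+1}$ is within $\gamma'S+p$ of $\hat u^k-\gamma'\omega_k\bar d^k$. If $2Ln\gamma'\le1$, then $\|I-\gamma'\omega_kH_k\|\le1-\gamma'b^n/2$. Together with (3), this gives a constant $C_1\ge1$, independent of $\gamma$, such that
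$$
\begin{aligned}
R^+&\le(1-\gamma'b^n/2)R+C_1\gamma'(D+S)+C_1p,\\
D^+&\le\rho D+C_1\gamma'(R+D+S)+C_1p,\\
S^+&\le\rho S+C_1D+C_1\gamma'(R+D+S)+C_1p.
\end{aligned}
$$
Take $\theta_1=b^n/(8C_1)$ and $\theta_2=(1-\rho)\theta_1/(2C_1)$. In the resulting bound on $E_{k+1}$, the coefficient of $R$ is at most $1-\gamma'b^n/4$. The coefficients of $\theta_1D$ and $\theta_2S$ are at most $(1+\rho)/2+C\gamma'$. Fixing $\gamma$ small enough proves the first claim. ∎

### A.4 Response to Upper-Level Steps

Fix $\gamma$ as in Lemma A.1, and put
$$\Lambda=1+\lambda\delta,\qquad s_k=\eta_x^k\|\mathbf t_x^k\|,\qquad\Gamma_k(q)=q^k+\sum_{j<k}q^{k-j}s_j.$$
For fixed $0<q'<q''<1$, summing geometric series gives
$$\sum_{j<k}(q'')^{k-j}\big(\Gamma_j(q')+s_j\big)\le C\,\Gamma_k(q''). \tag{6}$$

**Lemma A.2.** *There are $s_*,C_2>0$ and $q\in(0,1)$, depending only on $(L,n,a,b)$, such that if $s_j\le s_*$ for all $j<k$, then*
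$$\|\mathbf t_x^k-n\beta_k\nabla\mathcal L_\lambda^*(\hat x^k)\|\le C_2\Lambda\,\Gamma_k(q).$$

*Proof.* **Step 1: the variable $x$.** Let $D_j^x=D_j(\mathbf x^j)$. Then $D_0^x=0$ and
$$D_{j+1}^x\le\rho D_j^x+Cs_j, \tag{7}$$
so $D_j^x\le C\Gamma_j(\rho)$. The number $\ell_j=D_j^x+s_j$ bounds each of $\|x_i^j-\hat x^j\|$, $\|\mathbf x^{j+1}-\mathbf x^j\|$ and $\|\hat x^{j+1}-\hat x^j\|$.

**Step 2: the variable $z$.** Apply Lemma A.1 to $(\mathbf z,\mathbf t_z/\lambda,\mathbf d_z/\lambda)$ with $\gamma'=\gamma$, $\mathbf e=0$, target $y^*(\hat x^j)$ and $p_j=L\ell_j$. Here $H_j$ is the average of $\nabla^2_{yy}G(\hat x^j,\cdot)$ over the segment from the target to $\hat z^j$. Call the resulting error $E_j^z$, and put $w_j=E_j^z+\ell_j$. Assumption 3.2 gives $E_0^z\le C$. By Lemma A.1 and (6),
$$E_j^z\le C\Gamma_j(q_0),\qquad w_j\le C(\Gamma_j(q_0)+s_j),\qquad\frac{\|\mathbf t_z^j\|}\lambda+\|\mathbf z^{j+1}-\mathbf z^j\|\le Cw_j.$$

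**Step 3: the variable $v$.** Apply Lemma A.1 to (2), with tracker $\mathbf t_y-\mathbf t_z$, step $\gamma'=r\gamma$ and target $v^*(\hat x^j)$. Now $H_j$ is the average Jacobian of $\bar Q^y(\hat x^j,y^*(\hat x^j),\cdot)$ over the segment from the target to $\hat v^j$. Call the error $E_j^v$. We have
$$\|\mathbf v^j\|\le C(1+E_j^v),\qquad\|\mathbf e^j\|=\delta\gamma\|\mathbf t_z^j\|\le C\lambda\delta w_j.$$
By (5), the hypotheses of Lemma A.1 hold with $p_j=C(\Lambda+E_j^v)w_j$. Thus
$$E_{j+1}^v\le(q_0+Cw_j)E_j^v+C\Lambda w_j.$$
Also $E_0^v\le C$, because $\mathbf v^0=0$.

For $j<k$ we have $w_j\le C(q_0^j+s_*)$. Fix $q_1\in(q_0,1)$ and choose $s_*\le1$ so small that
$$q_0+Cw_j\le q_1(1+Cq_0^j)\qquad(j<k).$$
The product $\prod_{j\ge0}(1+Cq_0^j)$ is finite. Unrolling the recursion and using (6) gives $E_j^v\le C\Lambda\Gamma_j(q_1)$ for all $j\le k$.

**Step 4: the tracker of $x$.** For $j<k$, the bound $w_j\le C$, inequality (5) and the second claim of Lemma A.1 give
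$$\|\mathbf d_x^{j+1}-\mathbf d_x^j\|\le C(E_j^v+\Lambda w_j)\le C\Lambda(\Gamma_j(q_1)+s_j).$$
Fix $q\in(q_1,1)$. Since $\|\mathbf t_x^0\|\le L$, (3) and (6) yield $S_k(\mathbf t_x^k)\le C\Lambda\Gamma_k(q)$. Finally, (5) with $v'=v^*(\hat x^k)$ gives
$$\|\bar d_x^k-\nabla\mathcal L_\lambda^*(\hat x^k)\|\le C(D_k^x+E_k^z+E_k^v)\le C\Lambda\Gamma_k(q).$$
As $\bar t_x^k=\bar d_x^k$, these two bounds prove the lemma. ∎

### A.5 Descent and Convergence Rate

Let $k_m=mT-1$, and put
$$\sigma_m=s_{k_m},\qquad W_m=\|\nabla\mathcal L_\lambda^*(\hat x^{k_m})\|,\qquad\Phi_m=\mathcal L_\lambda^*(\hat x^{k_m})-\inf\mathcal L_\lambda^*.$$
The point $\hat x$ moves only at the steps $k_m$. Hence $\hat x^{k_1}=0$, and (4) gives $\Phi_1\le\bar\Phi$ for a constant $\bar\Phi$.

Set $\theta=C_2\eta\Lambda q^{T-1}$. Then $\eta\le c$ and $\theta\le C_2c/q$, so both can be made small by the choice of $c$. Define $\zeta_1=\theta$ and $\zeta_{m+1}=q\zeta_m+\theta\sigma_m$. Since
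$$\Gamma_{k_m}(q)\le q^{T-1}\Big(q^{m-1}+\sum_{1\le j<m}q^{m-1-j}\sigma_j\Big),$$
we have $\eta C_2\Lambda\Gamma_{k_m}(q)\le\zeta_m$.

We prove by induction on $M$ that $\sigma_m\le s_*$ for $m<M$ and $\Phi_m\le\bar\Phi+1$ for $m\le M$. The case $M=1$ is clear. Assume the claim for $M$, and let $m\le M$. Smoothness gives $W_m^2\le C\Phi_m\le C$. Lemma A.2 gives
$$\eta\|\mathbf t_x^{k_m}-n\beta_{k_m}\nabla\mathcal L_\lambda^*(\hat x^{k_m})\|\le\zeta_m,\qquad\sigma_m\le n\eta W_m+\zeta_m. \tag{8}$$
For small $c$ we have $q+\theta\le\bar q:=(1+q)/2$, and therefore
$$\zeta_m\le\theta\bar q^{\,m-1}+n\eta\theta\sum_{1\le j<m}\bar q^{\,m-1-j}W_j.$$
In particular, $\sigma_M\le C(\eta+\theta)\le s_*$ for small $c$.

Let $\Sigma=\sum_{m\le M}W_m^2$. Young's convolution inequality and the bound $W_m\le C$ give
$$\sum_{m\le M}W_m\zeta_m\le C\theta+C\eta\theta\Sigma,\qquad\sum_{m\le M}\sigma_m^2\le C\eta^2\Sigma+C\theta^2.$$
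By (8), smoothness and $\omega_k\ge b^n$,
$$\Phi_{m+1}\le\Phi_m-\eta b^nW_m^2+W_m\zeta_m+C\sigma_m^2.$$
Summing over $m\le M$ yields, for small $c$,
$$\Phi_{M+1}+\tfrac12\eta b^n\Sigma\le\bar\Phi+C\theta\le\bar\Phi+1.$$
None of the conditions on $c$ depends on $M$, so the induction is complete.

Consequently $\sum_mW_m^2\le C/\eta$ and $\sum_ks_k^2\le C$. Then (7) gives $\sum_k(D_k^x)^2\le C$, which proves the consensus bound. By (4),
$$\|\nabla\mathcal F^*(\bar x^{k_m})\|\le W_m+CD^x_{k_m}+C/\lambda.$$
Squaring and averaging proves Theorem 3.3. ∎

## Appendix B Proofs of Theorems 3.4 and 3.5

### B.1 Preliminaries

Give every agent the same pair $(f,g)$. Since $A^k\mathbf 1=B^k\mathbf 1=\mathbf 1$, the agents remain identical and $\mathbf t_u=\mathbf d_u$. With $\eta_k=\eta_x^k$ and $\gamma_k=\lambda\eta_z^k$, iteration (1) becomes
$$
\begin{aligned}
x^+&=x-\eta_k\big(\nabla_xf(x,y)+\lambda[\nabla_xg(x,y)-\nabla_xg(x,z)]\big),\\
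y^+&=y-r\gamma_k\big(\nabla_yg(x,y)+\nabla_yf(x,y)/\lambda\big),\\
z^+&=z-\gamma_k\nabla_yg(x,z).
\end{aligned}\tag{9}
$$
Our instances are sums of *blocks* in disjoint variables. Iteration (9) acts on the blocks separately. An $\epsilon$-stationary point of the sum is $\epsilon$-stationary in every block.

To a schedule we associate the sequences that start from $(X_0,Z_0,U_0)=(1,0,0)$ and satisfy
$$
\begin{aligned}
X_{k+1}&=(1+\eta_k)X_k+\lambda\delta\eta_kU_k,\\
Z_{k+1}&=Z_k+\gamma_k(X_k+Z_k),\\
U_{k+1}&=(1+r\gamma_k)U_k+\gamma_k(X_k+Z_k).
\end{aligned}\tag{10}
$$
They are nondecreasing, with $X_k\ge1$ and $0\le Z_k\le U_k$.

### B.2 Proof Sketch

One instance forces $\lambda\ge1/(4\epsilon)$. A family of quadratics forces $X_K\le e^{\mathcal O(K)}$. A chain with about $\epsilon^{-2}$ links forces (10) to grow by a factor of order $\lambda\delta$ per link. Comparing these bounds proves Theorem 3.4. For constant step sizes, we replace the chain by a quadratic with a slow eigenvalue.

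### B.3 The Penalty Must Be Large

**Lemma B.1.** *If $\epsilon\le1/4$ and $\lambda<1/(4\epsilon)$, there is an instance in $\mathcal P_{L_0}^+$ on which no schedule produces an $\epsilon$-stationary iterate.*

*Proof.* Let $x\in\mathbb R$, $y\in\mathbb R^2$ and $\nu=(1,\lambda)/\sqrt{1+\lambda^2}$. Set
$$g=\tfrac12\|y-e_1\|^2,\qquad f=y_2+\sin x\,\sin\langle\nu,y\rangle.$$
If $x=0$ and $y\perp\nu$, then $d_x=0$, and $d_y=e_2-\lambda e_1+\lambda y$ is orthogonal to $\nu$. Hence $x^k=0$ for all $k$. However,
$$(\mathcal F^*)'(0)=\sin\frac1{\sqrt{1+\lambda^2}}\ge\frac1{2\sqrt{1+\lambda^2}}>\epsilon.\qquad∎$$

### B.4 An Upper Bound on $X_K$

Let $C_0=6(6e)^3$, and assume from now on that $\epsilon<1/C_0$.

**Lemma B.2.** *For every $N\ge1$ there is a quadratic instance, satisfying Assumption 3.2 with an absolute constant, with the following property. For any schedule, if $x^K$ is $\epsilon$-stationary and $K\le N$, then $K\ge2$ and $X_K\le C_0^K$.*

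*Proof.* For $\xi\in[1,2]^3$ and $\tau>0$, consider the scalar block
$$f=\frac{\xi_1}2(x+\tau)^2,\qquad g=\frac{\xi_2}2y^2-\sqrt{\xi_3}\,(x+\tau)y.$$
Its iterates have the form
$$x^k+\tau=\tau P_k,\qquad z^k=\tau\sqrt{\xi_3}\,R_k,\qquad y^k-z^k=\tau(r-1)\sqrt{\xi_3}\,V_k,$$
where $(P_0,R_0,V_0)=(1,0,0)$ and
$$
\begin{aligned}
P_{k+1}&=(1-\xi_1\eta_k)P_k+\lambda(r-1)\xi_3\eta_kV_k,\\
R_{k+1}&=R_k+\gamma_k(P_k-\xi_2R_k),\\
V_{k+1}&=(1-r\xi_2\gamma_k)V_k+\gamma_k(P_k-\xi_2R_k).
\end{aligned}
$$
Thus $P_k$ is a polynomial of degree at most $k$ in each coordinate of $\xi$. Comparison with (10) gives
$$X_k=P_k\big(-1,-1,\operatorname{sign}(r-1)\big).$$

For each $m=1,\dots,N$, include one block for every $\xi\in\{1,1+1/m,\dots,2\}^3$, with $\tau=(m+1)^{-5/2}$. The sum of $\tau^2$ over all blocks is less than $1$. Hence Assumption 3.2 holds with an absolute constant.

The hypergradient of a block at time $K$ is $\xi_1\tau P_K(\xi)$. The blocks with $m=1$ exclude $K=0$. For $K\ge1$, stationarity gives $|P_K|\le\epsilon(K+1)^{5/2}$ on the grid with $m=K$.

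At any point of $[-1,1]$, the absolute values of the Lagrange basis polynomials for the nodes $1+j/K$ sum to at most
$$\sum_{j=0}^K\frac{(3K)^K}{j!\,(K-j)!}=\frac{(6K)^K}{K!}\le(6e)^K.$$
Interpolating in all three coordinates gives
$$1\le X_K\le\epsilon(K+1)^{5/2}(6e)^{3K}\le\epsilon C_0^K.$$
Since $\epsilon<1/C_0$, this also excludes $K=1$. ∎

### B.5 A Lower Bound on $X_K$

**Lemma B.3.** *Let $J=\lfloor\epsilon^{-2}\rfloor$. There is an instance, satisfying Assumption 3.2 with an absolute constant, with the following property. For any schedule, if $x^K$ is $\epsilon$-stationary, then*
$$K\ge J\qquad\text{and}\qquad X_K\ge\tfrac15(\lambda\delta/20)^{J-1}.$$

*Proof.* **Step 1: the instance.** We use the functions of Carmon et al. (2020):
$$\psi(t)=\begin{cases}0,&t\le1/2,\\ \exp\big(1-(2t-1)^{-2}\big),&t>1/2,\end{cases}\qquad\phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds.$$
Let $h(s,t)=\psi(-s)\phi(-t)-\psi(s)\phi(t)$. This function is smooth, and it is bounded together with its first two derivatives. The formulas show that:

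- $\nabla h=0$ when $|s|\le1/2$;
- $\partial_sh\le0$ and $-5\le\partial_th\le0$ everywhere;
- $\partial_th<-1$ when $|s|\ge1$ and $|t|<1$.

In this proof, subscripts on $x,y,z$ denote coordinates. For $x,y\in\mathbb R^J$, with the convention $y_0=\epsilon$, set
$$f(x,y)=\epsilon^2\sum_{j=1}^Jh(y_{j-1}/\epsilon,\,x_j/\epsilon),\qquad g(x,y)=\tfrac12\|y-x\|^2.$$
The summands involve disjoint variables and $J\epsilon^2\le1$. Hence $f$, $\nabla f$ and $\nabla^2f$ are bounded by absolute constants.

We have $\mathcal F^*(x)=f(x,x)$. If some $|x_j|<\epsilon$, the first such index satisfies $\partial_j\mathcal F^*(x)<-\epsilon$. Stationarity therefore implies $|x_J^K|\ge\epsilon$.

**Step 2: activation times.** Put $k_0=0$ and $k_J=\infty$. For $1\le j<J$, let $k_j$ be the first time at which $|y_j^k|>\epsilon/2$, or $\infty$ if there is none. Write $u_j=y_j-z_j$. For $k<k_j$ we have $\partial_{y_j}f=0$, so (9) gives
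$$
\begin{aligned}
|x_j^{k+1}|&\le|x_j^k|+\eta_k\big(5\epsilon\,\mathbf 1_{\{k\ge k_{j-1}\}}+\lambda|u_j^k|\big),\\
|z_j^{k+1}|&\le|z_j^k|+\gamma_k(|x_j^k|+|z_j^k|),\\
|u_j^{k+1}|&\le(1+r\gamma_k)|u_j^k|+\delta\gamma_k(|x_j^k|+|z_j^k|).
\end{aligned}\tag{11}
$$
By induction, $x_j^k=z_j^k=u_j^k=0$ for $k\le k_{j-1}$. Since $x_J^K\ne0$, we obtain $k_0<k_1<\dots<k_{J-1}<K$, and so $K\ge J$. The second claim is trivial for $\delta=0$, so assume $\delta>0$.

**Step 3: the first link.** Comparing (11) with (10), and using $X_k\ge1$, gives for $k\le k_1$
$$|x_1^k|\le5\epsilon(X_k-1),\qquad|z_1^k|\le5\epsilon Z_k,\qquad|u_1^k|\le5\epsilon\delta U_k.$$
Since $Z_k\le U_k$ and $\delta\le1$, we get $\epsilon/2<|y_1^{k_1}|\le10\epsilon U_{k_1}$. Thus $U_{k_1}>1/20$.

**Step 4: later links.** For $j\ge2$, put $\kappa=5\epsilon/(\lambda\delta U_{k_{j-1}})$. We claim that for $k_{j-1}\le k\le k_j$,
$$|x_j^k|\le\kappa X_k,\qquad|z_j^k|\le\kappa Z_k,\qquad|u_j^k|\le\kappa\delta(U_k-U_{k_{j-1}}).$$
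These bounds hold at $k=k_{j-1}$. Suppose they hold at some $k<k_j$. Then $5\epsilon+\lambda|u_j^k|\le\kappa\lambda\delta U_k$, so (11) and (10) give the first two bounds at $k+1$. The third follows from
$$(1+r\gamma_k)(U_k-U_{k_{j-1}})+\gamma_k(X_k+Z_k)\le U_{k+1}-U_{k_{j-1}}.$$

For $2\le j<J$, the claim at time $k_j$ gives $\epsilon/2<2\kappa U_{k_j}$, that is,
$$U_{k_j}>\frac{\lambda\delta}{20}\,U_{k_{j-1}}.$$
For $j=J$, the claim at time $K$ gives $\epsilon\le\kappa X_K$, that is, $X_K\ge\lambda\delta U_{k_{J-1}}/5$. Combining these inequalities with Step 3 proves the lemma. ∎

**Proof of Theorem 3.4.** By Lemma B.1 we may assume $\lambda\ge1/(4\epsilon)$. Take the sum of the instances in Lemmas B.2 and B.3, with $N=\lceil\epsilon^{-3}\rceil$, and suppose that $x^K$ is $\epsilon$-stationary. If $K>N$, the bound is immediate. Otherwise,
$$K\ge J\qquad\text{and}\qquad C_0^K\ge X_K\ge\frac15\Big(\frac\delta{80\epsilon}\Big)^{J-1}.$$
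If $\delta/\epsilon\le80^2$, the first inequality suffices. If $\delta/\epsilon>80^2$, the second gives
$$K\log(5C_0)\ge\tfrac12(J-1)\log(\delta/\epsilon).\qquad∎$$

### B.6 The Slow Mode of Constant Step Sizes

Now let $\eta_k=\eta>0$ and $\gamma_k=\gamma>0$ be arbitrary constants.

**Lemma B.4.** *Suppose $\lambda\delta\ge12$. There is a quadratic instance, independent of $\eta$ and $\gamma$ and satisfying Assumption 3.2 with an absolute constant, on which $\epsilon$-stationarity of $x^K$ implies*
$$K\ge\frac1{2\eta\epsilon^2}\qquad\text{and}\qquad K\ge\frac{\lambda\delta}{24\gamma\epsilon^2}.$$

*Proof.* By Bernoulli's inequality, for real $s$ the bound $|1-s|^K\le1/2$ implies $Ks\ge1/2$. The first block is
$$f=\frac{\epsilon^2}2(x+4/\epsilon)^2,\qquad g=\tfrac12y^2.$$
Stationarity in this block gives $|1-\eta\epsilon^2|^K\le1/4$, which proves the first bound.

Add three blocks
$$f=\frac{\epsilon^2}2(x+\xi_1)^2+\xi_3(y-x),\qquad g=\tfrac12(y-x+\xi_2)^2,$$
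with $\xi=(4/\epsilon,0,0)$, $(0,1,0)$ and $(0,0,1)$. In each of them, the state
$$(\tilde x,p,w)=\big(x+\xi_1,\ z-x+\xi_2,\ \lambda(y-z)+\xi_3\big)$$
starts at $\xi$ and evolves by the same linear map $\mathsf M$:
$$
\begin{aligned}
\tilde x^+&=\tilde x-\eta(\epsilon^2\tilde x-w),\\
p^+&=(1-\gamma)p-(\tilde x^+-\tilde x),\\
w^+&=(1-r\gamma)w+(1-r)\gamma\lambda p.
\end{aligned}
$$
The hypergradient is $\epsilon^2\tilde x$. Stationarity therefore bounds the absolute values of the entries in the first row of $\mathsf M^K$ by $1/4$, $1/\epsilon$ and $1/\epsilon$.

Suppose that $s<\min\{1,r\}\gamma$ solves
$$\epsilon^2=\chi(s):=s\left[\frac1\eta+\frac{(1-r)\lambda\gamma}{(\gamma-s)(r\gamma-s)}\right]. \tag{12}$$
At $s=0$ the bracket equals $1/\eta_x+1/\eta_y-1/\eta_z$. Substitution shows that $(1,p,w)$, with $p=s/(\gamma-s)$ and $w=\epsilon^2-s/\eta$, is an eigenvector of $\mathsf M$ with eigenvalue $1-s$. If $|p|,|w|\le2\epsilon^2$, it follows that
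$$|1-s|^K\le\tfrac14+4\epsilon\le\tfrac12,\qquad\text{and hence}\qquad Ks\ge\tfrac12. \tag{13}$$

*Case $r<1$.* The function $\chi$ increases from $0$ to $\infty$ on $[0,r\gamma)$, so (12) has a root there. Both terms in the bracket are positive, which gives
$$s\le\eta\epsilon^2,\qquad s\le\epsilon^2\gamma/(\lambda\delta).$$
Thus $|p|,|w|\le\epsilon^2$, and (13) yields $K\ge\lambda\delta/(2\gamma\epsilon^2)$.

*Case $r>1$.* Suppose that $\eta\ge12\gamma/(\lambda\delta)$, and let $s_0=-12\epsilon^2\gamma/(\lambda\delta)\ge-\gamma$. Then $(\gamma-s_0)(r\gamma-s_0)\le6\gamma^2$, so the bracket at $s_0$ is at most $-\lambda\delta/(12\gamma)$. Hence $\chi(s_0)\ge\epsilon^2$, and (12) has a root $s\in[s_0,0)$. For this root, $|p|\le\epsilon^2$ and $|w|\le2\epsilon^2$, which contradicts (13). Therefore $\eta<12\gamma/(\lambda\delta)$, and the first bound of the lemma implies the second. ∎

**Proof of Theorem 3.5.** By Lemma B.1 we may assume $\lambda\ge1/(4\epsilon)$, so that $\lambda\delta\ge12$. Take the sum of the instances in Lemmas B.2 and B.4, with $N=\lceil\epsilon^{-3}\rceil$. It is quadratic and belongs to $\mathcal P_{L_0}^+$. Suppose that $x^K$ is $\epsilon$-stationary. We may assume $K\le N$, since otherwise the bound is immediate.

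From (10), $U_k\ge(\gamma/2)^k$ for $k\ge1$. Lemma B.4 gives $\lambda\delta\eta\ge1/K$. Lemma B.2 then gives $K\ge2$ and
$$C_0^K\ge X_K\ge\lambda\delta\eta\,U_{K-1}\ge\frac1K\Big(\frac\gamma2\Big)^{K-1}.$$
Thus $(\gamma/2)^{K-1}\le(2C_0)^K\le(2C_0)^{2(K-1)}$, so $\gamma\le8C_0^2$. The second bound of Lemma B.4 now yields
$$K\ge\frac{\lambda\delta}{192\,C_0^2\,\epsilon^2}\ge\frac{\delta}{768\,C_0^2\,\epsilon^3}.\qquad∎$$
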